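\documentclass[a4paper,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\wsp}{\textsc{WSP}$(=,\neq,<)$}

\title{A Short Proof of Fixed-Parameter Tractability for Seniority Constraints of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Seniority Constraints of Bounded Treewidth}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the workflow satisfiability problem, each of $k$ steps must be given to one of $n$ users, subject to authorization lists and constraints. Crampton, Crowston, Gutin, Jones and Ramanujan studied equality, inequality and seniority constraints, each checkable in constant time. They solved this case in time $O(nk4^k(r+2+3^{r+1})^k)$, given a tree decomposition of the Hasse diagram of the seniority order with width $r$ and $O(n)$ nodes. We give a short, self-contained proof of their theorem. The algorithm repeats a single operation, and one exchange argument shows that it is correct. Under the same assumptions, the running time improves to $O(nk(k+r)(11\cdot 2^r)^k)$.
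\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that automates a business process must say who may carry out each of its steps. Its rules may also tie steps together: two steps may need the same user, or different users, or one user who outranks the other. The workflow satisfiability problem asks whether all these rules can be obeyed at once.

With $k$ steps and $n$ users, there are $n^k$ assignments to try. Since $k$ is usually small, one looks for a \emph{fixed-parameter tractable} (FPT) algorithm, that is, one with running time $f(k)n^{O(1)}$. The main theorem of Crampton, Crowston, Gutin, Jones and Ramanujan~\cite[Theorem~1]{CCGJR} supplies such an algorithm when the Hasse diagram of the seniority order has bounded treewidth. Given a tree decomposition of width $r$ with $O(n)$ nodes, and with constraints checked in constant time, it runs in time $O(nk4^k(r+2+3^{r+1})^k)$.

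Their algorithm describes a partial assignment by how its users compare with the users in a bag, and stores one truth value for each description. The proof must therefore work out exactly how descriptions change from bag to bag. This requires a nice tree decomposition and a separate analysis of four kinds of node, with eight conditions shown to be necessary and sufficient at an introduce node.

In this paper, we store an actual partial assignment for each description, namely the lexicographically first one. Its validity can be tested directly, and its description at another bag can be read off directly. No transition rules are left to derive. We need only show that no part of the lexicographically first solution is ever discarded. The proof works on the given decomposition, treats the three kinds of constraint alike, and relies on no outside result. It also gives a smaller running time.

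Section~\ref{sec:wsp} states the problem and identifies the ideas that we take from earlier work. Section~\ref{sec:td} proves two elementary facts about bags, and Sec.~\ref{sec:fpt} proves the theorem. We close with an extension and a question.

\paragraph{Terminology and Notation for Orders}
Let $<$ be an irreflexive partial order on a finite set $U$, and let $u\le v$ mean that $u<v$ or $u=v$. The \emph{Hasse diagram} (or \emph{reduced graph}) $D$ has vertex set $U$, and has an arc from $u$ to $v$ when $u<v$ and no element lies strictly between them. Thus $u\le v$ exactly when $D$ has a directed path, possibly of length zero, from $u$ to $v$. We write $\phi(u,v)$ for whichever of the four symbols $=,<,>,\parallel$ holds between $u$ and $v$, where $\parallel$ means incomparable.

\section{Workflow Satisfiability}\label{sec:wsp}

An instance of \wsp\ has a set $S$ of $k\ge1$ steps, a partially ordered set $(U,<)$ of $n\ge1$ users, a list $L(s)\subseteq U$ for each step $s$, and a set of constraints. A constraint is a triple $(\rho,s,s')$ with $\rho\in\{=,\neq,<\}$ and $s,s'\in S$, so there are $O(k^2)$ of them.

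A \emph{partial plan} is a function $\alpha:T\to U$ with $T\subseteq S$. It is a \emph{plan} if $T=S$. It is \emph{valid} if
\begin{itemize}
\item $\alpha(s)\in L(s)$ for all $s\in T$, and
\item $\alpha(s)\mathrel{\rho}\alpha(s')$ for all constraints $(\rho,s,s')$ with $s,s'\in T$.
\end{itemize}
The task is to decide whether a valid plan exists. Note that $\phi(\alpha(s),\alpha(s'))$ alone decides whether a constraint between $s$ and $s'$ holds. We use the cost convention of~\cite[footnote~1]{CCGJR}: checking a constraint, and hence evaluating $\phi$, takes constant time.

\subsection{Related Work}

Wang and Li~\cite{WangLi} proved that \textsc{WSP}$(=,\neq)$ is FPT, and Crampton, Gutin and Yeo~\cite{CGY} found faster algorithms for it. The closest work to ours is~\cite{CCGJR}. From it we take the idea of classifying users by their relations to a bag, and the observation that a comparability across a separator passes through the separator. That paper also proves a conditional lower bound for unrestricted orders, which we do not revisit.

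Keeping one representative from each class of interchangeable partial solutions is a standard technique, as is breaking ties lexicographically. Cohen \emph{et al.}~\cite{Cohen} use representatives for workflow satisfiability, adding users one at a time, to handle user-independent and equivalence-relation constraints. Bui-Xuan, Telle and Vatshelle~\cite{BTV} use neighborhood equivalence along a decomposition tree for vertex partitioning problems. Our contribution is to show that this technique replaces the whole case analysis of~\cite{CCGJR}, with a gain in running time.

Lemma~\ref{lem:exchange} below is the property behind the result of Joret, Micek, Pilipczuk and Walczak~\cite[Fact~7]{JMPW} that an order whose Hasse diagram has treewidth $r$ has NLC-width at most $4^{r+1}$. Fixed-parameter tractability alone can also be deduced from Courcelle's theorem~\cite{Courcelle}, because reachability in $D$ is definable in monadic second-order logic. That route leaves the work to a general theorem and does not give the stated running time.

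\section{Tree Decompositions and Types}\label{sec:td}

\begin{definition}
A \emph{tree decomposition} of $D$ is a tree with a \emph{bag} $B_t\subseteq U$ at each node $t$. The two ends of any arc must share a bag, and the nodes whose bags contain any given user must form a nonempty subtree. The \emph{width} is $\max_t|B_t|-1$.
\end{definition}

Fix a tree decomposition and root it anywhere. For each user $u$, choose any node $h(u)$ whose bag contains $u$. Let $U_t$ be the set of users $u$ for which $h(u)$ is $t$ or a descendant of $t$. The \emph{pieces} of $t$ are the singletons $\{u\}$ with $h(u)=t$ and the nonempty sets $U_c$ with $c$ a child of $t$. They partition $U_t$.

For $B\subseteq U$, the \emph{$B$-type} of a user $u$ is the tuple $(\phi(u,b))_{b\in B}$. Our first lemma says that, within a union of pieces, users of the same type look alike from outside.

\begin{lemma}\label{lem:exchange}
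Let $W$ be a union of pieces of a node $t$. If $u,u'\in W$ have the same $B_t$-type, then $\phi(u,v)=\phi(u',v)$ for every $v\in U\setminus W$.
\end{lemma}
\begin{proof}
Neither $u$ nor $u'$ equals $v$. By the symmetry between $u$ and $u'$, and between $<$ and $>$, it suffices to show that $u<v$ implies $u'<v$.

Let $P$ be a directed path from $u$ to $v$ in $D$. Consecutive vertices of $P$ share a bag, so the nodes whose bags meet $P$ form a subtree. This subtree contains $h(u)$ and $h(v)$. It therefore contains $t$, because either $h(u)=t$, or some child $c$ of $t$ has $u\in U_c$ and $v\notin U_c$. Hence $u\le b\le v$ for some $b\in B_t$. Equality of types gives $u'\le b\le v$, and so $u'<v$.\qed
\end{proof}

Plainly there are at most $3^{|B|}+|B|$ different $B$-types. For constant $r$, this count already yields the bound of~\cite{CCGJR}. The sharper count below gives the improved bound and keeps all hidden constants independent of $r$.

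\begin{lemma}\label{lem:count}
For any $B\subseteq U$, at most $2^{|B|+1}+|B|$ different $B$-types occur.
\end{lemma}
\begin{proof}
The members of $B$ account for $|B|$ types. The type of any other user $u$ is given by $X=\{b\in B:b<u\}$ and $Y=\{b\in B:u<b\}$. At most $2^{|B|}$ such types have $Y=\emptyset$. If $Y\neq\emptyset$, let $M$ be the set of minimal elements of $Y$, and let $Z=X\cup M$. Every element of $X$ is below every element of $M$, so $M$ is the set of maximal elements of $Z$. Thus $Z$ determines $M$, and with it $X=Z\setminus M$ and $Y=\{b\in B: m\le b\text{ for some }m\in M\}$. So at most $2^{|B|}$ types have $Y\ne\emptyset$.\qed
\end{proof}

\section{FPT Algorithm for Bounded Treewidth}\label{sec:fpt}

\begin{theorem}\label{thm:main}
Consider an instance of \wsp\ with $k$ steps and $n$ users, in which a constraint can be checked in constant time. Suppose that a tree decomposition of the Hasse diagram, of width $r$ and with $O(n)$ nodes, is given. Then a valid plan can be found, or shown not to exist, in time
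\[
O\bigl(nk(k+r)(11\cdot2^r)^k\bigr),
\]
and hence in time $O(nk4^k(r+2+3^{r+1})^k)$. The hidden constants are absolute.
\end{theorem}

Informally, we start from single users and merge sets of users until only $U$ remains. Each set carries a table of valid partial plans. A merge combines the entries of two tables in every possible way and keeps one valid combination of each type.

Number the steps and the users arbitrarily. Order the partial plans with a common domain lexicographically: $\alpha$ \emph{precedes} $\beta$ if, at the first step where they differ, $\alpha$ assigns the user with the smaller number. The \emph{$B$-type} of a partial plan $\alpha:T\to U$ is the function that maps each $s\in T$ to the $B$-type of $\alpha(s)$.

The algorithm computes sets $F(W,T)$ of valid partial plans $T\to W$.
\begin{enumerate}
\item For each user $u$ and each $T\subseteq S$, let $F(\{u\},T)$ consist of the unique function $T\to\{u\}$ if that function is valid, and be empty otherwise.
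\item Visit the nodes, children before parents. At node $t$, merge the pieces of $t$, two sets at a time, until $U_t$ is obtained. (If $t$ has fewer than two pieces, do nothing.)

To \emph{merge} $W_1$ and $W_2$ into $W=W_1\cup W_2$, form, for each $T\subseteq S$, the \emph{candidates}
\[
\alpha_1\cup\alpha_2,\quad\text{where } T_1\subseteq T,\quad \alpha_1\in F(W_1,T_1),\quad \alpha_2\in F(W_2,T\setminus T_1).
\]
Discard the invalid candidates and group the rest by $B_t$-type. Let $F(W,T)$ consist of the lexicographically first member of each group.
\item Output a member of $F(U,S)$, or answer \textsc{No} if this set is empty.
\end{enumerate}

Only valid partial plans are stored, so any plan that is output is valid. Lemma~\ref{lem:correct} completes the proof of correctness, and Lemma~\ref{lem:time} bounds the running time.

\begin{lemma}\label{lem:correct}
If a valid plan exists, then $F(U,S)\neq\emptyset$.
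\end{lemma}
\begin{proof}
Let $\pi$ be the lexicographically first valid plan, and let $\pi_W$ be its restriction to $\pi^{-1}(W)$. We show by induction that $\pi_W\in F(W,\pi^{-1}(W))$ for every set $W$ that the algorithm forms. Taking $W=U$ then proves the lemma.

The claim holds for singletons, since $\pi_W$ is valid. Let $W$ be formed from $W_1$ and $W_2$ at node $t$, and put $T=\pi^{-1}(W)$. By induction, $\pi_W=\pi_{W_1}\cup\pi_{W_2}$ is a valid candidate. Suppose that it is not kept. Then some valid $\alpha:T\to W$ of the same $B_t$-type precedes it. Let $\pi'$ agree with $\alpha$ on $T$ and with $\pi$ elsewhere.

Since $\alpha$ and $\pi$ are valid, $\pi'$ respects the lists and satisfies every constraint with both steps in $T$ or both outside $T$. If $s\in T$ and $s'\notin T$, then $\alpha(s),\pi(s)\in W$ have the same $B_t$-type and $\pi(s')\notin W$. As $W$ is a union of pieces of $t$, Lemma~\ref{lem:exchange} gives
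\[
\phi(\alpha(s),\pi(s'))=\phi(\pi(s),\pi(s')).
\]
So $\pi'$ satisfies the constraints between $s$ and $s'$ too. Thus $\pi'$ is a valid plan that precedes $\pi$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:time}
Under the assumptions of Theorem~\ref{thm:main}, the algorithm runs in time $O(nk(k+r)(11\cdot2^r)^k)$.
\end{lemma}
\begin{proof}
Choosing the nodes $h(u)$ and storing the lists as a $k\times n$ Boolean matrix takes time $O(n(k+r))$. Validity can then be tested in time $O(k^2)$, so the singleton tables take time $O(nk^22^k)$.

Put $q=2^{r+2}+r+1$. By Lemma~\ref{lem:count}, every set $F(W,T)$ has at most $q^{|T|}$ members. The number of candidates in one merge is therefore at most
\[
\sum_{T\subseteq S}\ \sum_{T_1\subseteq T}q^{|T_1|}q^{|T\setminus T_1|}=(2q+1)^k=(8\cdot2^r+2r+3)^k\le(11\cdot2^r)^k .
\]
The same sum bounds the number of pairs $(T,T_1)$ examined.

For each $T$, we keep the earliest valid candidate so far of each type in a trie, writing the type as a word of length at most $k(r+1)$ over four symbols. Testing a candidate, computing its word and updating the trie takes time $O(k(k+r))$. Finally, $n$ singletons are merged into one set, so there are exactly $n-1$ merges.\qed
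\end{proof}

This proves the first bound of Theorem~\ref{thm:main}. For the second, we have $k=O((12/11)^k)$ and $r+1=O((3/2)^{rk})$. Since $k+r\le k(r+1)$, it follows that
\[
(k+r)(11\cdot2^r)^k=O\bigl((12\cdot3^r)^k\bigr)=O\bigl(4^k(3^{r+1})^k\bigr),
\]
which completes the proof of the theorem.

\section{Concluding Remarks}\label{sec:conclusion}

We have derived the main theorem of~\cite{CCGJR} from one merge operation and one exchange argument. The base of the exponential falls from more than $12\cdot3^r$ to $11\cdot2^r$. When the Hasse diagram is a tree, for example, it falls from $48$ to $22$.

The proof of correctness uses only one property of a constraint, namely that $\phi$ decides it. Theorem~\ref{thm:main} therefore holds unchanged if constraints may also use $\le$, incomparability, or any other union of the four relations $=,<,>,\parallel$. We do not know whether the product $rk$ in the exponent is necessary.

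\end{document}
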